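\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\OLS}{\textnormal{\texttt{OLS-UCB-C}}}
\newcommand{\COSV}{\textnormal{\texttt{COS-V}}}

\title{A Short Regret Analysis of Covariance-Adaptive Algorithms\\ for Combinatorial Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic combinatorial semi-bandits with $d$ base items, actions of at most $m$ items, and an unknown covariance matrix. Zhou, Gaillard, Rahier, Zenati and Arbel (2024) proved covariance-adaptive gap-dependent and gap-free regret bounds for their algorithm \OLS. We give a short proof of their theorem, for the same algorithm with the same tuning. The confidence ellipsoid comes from one stopped supermartingale, without peeling or mixtures. The cost of estimating the covariances is bounded by a rank-one form, so the regret analysis never counts pairs of items. The regret is then at most a sum of $d$ elementary integrals. The only concentration result taken from the literature is Hoeffding's lemma. The proof also lowers the factor $\log(m)^2$ of the gap-dependent bound to $\log(m)$, and the factor $\log(m)$ of the gap-free bound to $\sqrt{\log(m)}$.
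\end{abstract}

\section{Introduction}

Bandit models describe a learner who discovers the value of its decisions by trying them. In routing, advertising or recommendation, a decision has several components, and the outcome of each selected component is visible. This is the combinatorial semi-bandit model.

The difficulty of such a problem depends on how the components fluctuate together. \citet{zhou2024} showed that their algorithm \OLS{} adapts to the covariance matrix without knowing it, at both the gap-dependent and the gap-free rate. Their proof takes four technical appendices. This paper replaces it by four short propositions, all proved in full.

\paragraph{Problem formulation.}
There are $d$ base items, indexed by $[d]=\{1,\dots,d\}$, and a set $\cA\subseteq\{0,1\}^d$ of actions. We identify a subset of $[d]$ with its indicator vector. Each action has at most $m$ items, and each item lies in some action. In round $t$ the player selects $A_t\in\cA$, a vector $Y_t\in\R^d$ is drawn, and the player earns $\langle A_t,Y_t\rangle$ and sees $(Y_{t,i})_{i\in A_t}$.

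\paragraph{Assumptions.}
The vector $Y_t$ has mean $\mu$ and covariance matrix $\Sigma$, and is independent of $(A_1,Y_1,\dots,A_{t-1},Y_{t-1},A_t)$. We write $\E_t$ for the expectation given these variables. The player knows a nonzero $B\in\R_+^d$ with $|Y_{t,i}|\le B_i/2$ almost surely. For an optimal action $a^*$, the gaps and the pseudo-regret are
\[
\Delta_a=\langle a^*-a,\mu\rangle,\qquad R_T=\sum_{t=1}^T\Delta_{A_t}.
\]
We assume that some gap is positive, and write $\Delta_{\min}$ and $\Delta_{\max}$ for the smallest and largest positive gaps. Throughout, $\|\cdot\|$ is the Euclidean norm, $\|x\|_M^2=x^\top Mx$, $\diag(M)$ is the diagonal part of $M$, and $\max\emptyset=0$.

\subsection{Existing work and limitations}

Optimistic algorithms for this model were analyzed by \citet{chen2013} and \citet{kveton2015} under worst-case correlations, and by \citet{combes2015} for independent items. \citet{degenne2016} assumed a known sub-Gaussian matrix, and \citet{perrault2020} estimated the covariances online. \citet{zhou2024} obtained a covariance-adaptive gap-free bound of order $\sqrt T$. Theirs is the only proof of their theorem that we know. It draws on two groups of techniques.

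The first group concerns self-normalized concentration. The regularizer of \OLS{} depends on the random item counts. \citet{zhou2024} therefore divide the possible counts into about $\log(t)^d$ cells, as in \citet{degenne2016}. In each cell they use a truncated Gaussian mixture, as in \citet{faury2020}.

Another approach follows the self-normalized norm one step at a time. A recursion for its square, stopped on leaving the ellipsoid, goes back to \citet{dani2008}; see also \citet{zhougu2021} and \citet{metelli2025}. Supermartingales built directly from the norm, in the spirit of \citet{pinelis1994}, appear in \citet{martinez2026} and \citet{janz2026}. Janz's work is the closest to our concentration step: it allows general vector increments, and offsets their second-order effect by the growth of the normalizing matrix. However, with a constant regularizer and failure probability $1/t$, the radii in these last two papers can multiply $\log t$ by a power of $d$. The radius of \OLS{} is asymptotic to $6\log t$. We give a direct argument of this family that fits it.

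The second group turns confidence widths into regret. Following \citet{kveton2015} and \citet{degenne2016}, \citet{zhou2024} use geometric sequences of events. They need one sequence for items and three for pairs of items, and then sort the actions and sum by parts. The reverse amortization of \citet{wang2017} instead charges the regret of a round to its insufficiently sampled items. With two thresholds per item, this method replaces $\log(m)^2$ by $\log(m)$ in several earlier bounds \citep{liu2022}; see also \citet{wang2018}. We borrow this form of charge. Those bounds involve the smallest gap of each item and a coefficient that does not depend on the action. The theorem considered here requires the variance-to-gap ratio of each action.

\subsection{Contributions}

\paragraph{Confidence regions without peeling (Section~\ref{sec:estimation}).}
We treat the random regularizer as part of a predictable increasing matrix. The drift of the squared self-normalized error is then at most a harmonic sum of item counts, and one supermartingale gives the whole ellipsoid.

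\paragraph{A regret analysis without pair counts (Section~\ref{sec:regret}).}
The error in the estimated design matrix is dominated entrywise by a rank-one matrix. It therefore adds one term per item to the bonus. For the main part of the bonus, we apply the triangle inequality \emph{before} passing to row sums of $\Sigma$. This allows thresholds that do not depend on the action, while keeping the variance-to-gap ratio. Table~\ref{tab:summary} compares the two proofs.

\begin{table}[ht]
\centering\small
\caption{The two analyses of \OLS. The powers of $\log T$ in the leading terms are the same.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
 & \citet{zhou2024} & This paper\\
\midrule
Means & peeling, truncated mixtures, determinants & one stopped supermartingale\\
Covariances & scalar mixtures & Hoeffding and a union bound\\
Estimation cost & three sequences of events on pairs & one rank-one bound\\
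Leading term & weighted events, sorting, summation by parts & one integral per item\\
\midrule
Gap-dependent factor & $\log(m)^2$ & $\log(m)$\\
Gap-free factor & $\log(m)$ & $\sqrt{\log(m)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{The covariance-adaptive algorithm \OLS}

This section recalls the algorithm of \citet{zhou2024} and states its guarantee.

\subsection{Algorithm}

The inputs are $B$ and $\delta>0$. Let $n_{t,ij}=\sum_{s\le t}A_{s,i}A_{s,j}$ and $n_{t,i}=n_{t,ii}$, and let $N_t$ be the diagonal matrix of the $n_{t,i}$. A pair $(i,j)$, possibly with $i=j$, is \emph{reachable} if some action contains both items. With $L_t=\log(t\log(t)^2/\delta)$, the original tuning can be written
\begin{align*}
f_t&=6L_t+6d\log\log t+3d\log(4+4e),\\
h_t&=\big(1+2L_t+2\log(d(d+1))+\log(1+t)\big)^{1/2}.
\end{align*}

\paragraph{Initial exploration.}
While some reachable pair is unobserved, the algorithm plays an action containing such a pair. This takes at most $d(d+1)/2$ rounds.

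\paragraph{Mean and covariance estimates.}
For reachable $(i,j)$, it then computes
\begin{gather*}
\hat\mu_{t,i}=\frac1{n_{t,i}}\sum_{s\le t}A_{s,i}Y_{s,i},\qquad
\hat M_{t,ij}=\frac1{n_{t,ij}}\sum_{s\le t}A_{s,i}A_{s,j}Y_{s,i}Y_{s,j},\\
\hat\chi_{t,ij}=\hat M_{t,ij}-\hat\mu_{t,i}\hat\mu_{t,j},\qquad
\hat\Sigma_{t,ij}=\hat\chi_{t,ij}+\frac{B_iB_j}4\bigg(\frac{5h_t}{\sqrt{n_{t,ij}}}+\frac{h_t^2}{n_{t,ij}}+\frac1{n_{t,ij}^2}\bigg).
\end{gather*}

\paragraph{Optimistic choice.}
Let $\hat V_t=(n_{t,ij}\hat\Sigma_{t,ij})_{i,j}$, with zeros at unreachable pairs, and let $\hat Z_t=\hat V_t+\diag(\hat V_t)+\|B\|^2I$. The algorithm plays
\begin{equation}\label{eq:choice}
A_{t+1}\in\arg\max_{a\in\cA}\big\{\langle a,\hat\mu_t\rangle+b_t(a)\big\},\qquad b_t(a)=f_t\,\|N_t^{-1}a\|_{\hat Z_t}.
\end{equation}
An index can be undefined, for instance because $\hat Z_t$ need not be positive semi-definite. Any action may be played in that case.

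\subsection{Regret upper bounds}

For $i\in a$, let $\sigma_{a,i}^2=\sum_{j\in a}\max\{\Sigma_{ij},0\}$. Note that $\sigma_{a,i}^2\ge\Sigma_{ii}$. Let $t_0=\max\{3,\,d(d+1)/2,\,\lceil\delta^2\rceil\}$.

\begin{theorem}\label{thm:main}
Let $\delta>0$, $T\ge t_0$ and $\varepsilon>0$. Put
\[
\kappa_i=\max_{a\in\cA:\ i\in a,\ \Delta_a\ge\varepsilon}\frac{\sigma_{a,i}^2}{\Delta_a},\qquad K=6\|B\|f_T\sqrt{h_T}.
\]
Then \OLS{} satisfies
\begin{equation}\label{eq:finite}
\begin{aligned}
\E[R_T]\le{}&T\varepsilon\,\ind\{\varepsilon>\Delta_{\min}\}+64f_T^2\log(4em)\sum_{i=1}^d\kappa_i\\
&+16dK\Big(\frac{4mK}{\varepsilon}\Big)^{1/3}+\Delta_{\max}\big(t_0+3\delta+d\lceil h_T^2\rceil\big).
\end{aligned}
\end{equation}
In particular, as $T\to\infty$, it satisfies the gap-dependent bound
\begin{equation}\label{eq:gapdep}
\E[R_T]=O\bigg(\log(T)^2\log(4em)\sum_{i=1}^d\ \max_{a\in\cA:\ i\in a,\ \Delta_a>0}\frac{\sigma_{a,i}^2}{\Delta_a}\bigg)
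\end{equation}
and the gap-free bound
\begin{equation}\label{eq:gapfree}
\E[R_T]=O\Bigg(\log(T)\sqrt{\log(4em)\,T\sum_{i=1}^d\ \max_{a\in\cA:\ i\in a}\sigma_{a,i}^2}\Bigg).
\end{equation}
\end{theorem}

Section~\ref{sec:regret} derives the theorem from four propositions, which are proved in the Appendix.

\paragraph{Comparison with the original statement.}
\citet{zhou2024} assume $m\ge5$, so that $\log(4em)\le3\log m$. Hence \eqref{eq:gapdep} and \eqref{eq:gapfree} imply both parts of their Theorem~1. They also match the explicit powers of $\log T$ that their proof gives. The constants in our $O(\cdot)$ are universal.

\paragraph{Lower-order terms.}
As in the original statement, the asymptotic forms omit terms of lower order in $T$. If the sum in \eqref{eq:gapdep} or \eqref{eq:gapfree} is zero, only such terms remain, and \eqref{eq:finite} with $\varepsilon=\Delta_{\min}$ gives regret of order at most $\log(T)^{5/3}$.

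\section{Mean and covariance estimation}\label{sec:estimation}

Both results of this section concern a fixed $t\ge t_0$. For such $t$ the initial exploration is over and $L_t\ge\frac12\log t$. Since $3\log(4+4e)>8$, we also have
\begin{equation}\label{eq:f}
f_t\ge6L_t+8d,\qquad\text{and hence}\qquad f_t^2\ge(3\log t+8d)^2\ge4d(1+\log t).
\end{equation}

\subsection{Confidence region for the means}

Let $\xi_s=(A_{s,i}(Y_{s,i}-\mu_i))_{i\in[d]}$ be the observed noise in round $s$, and define
\[
S_t=\sum_{s\le t}\xi_s,\qquad V_t=\sum_{s\le t}\E_s[\xi_s\xi_s^\top]=(n_{t,ij}\Sigma_{ij})_{i,j},\qquad Z_t=V_t+\diag(V_t)+\|B\|^2I.
\]
Then $\hat\mu_t-\mu=N_t^{-1}S_t$. The first favorable event is $\cG_t=\{\|S_t\|_{Z_t^{-1}}\le f_t\}$.

\begin{proposition}\label{prop:mean}
For $t\ge t_0$, we have $\Prob(\cG_t^c)\le e^{-L_t}=\delta/(t\log(t)^2)$.
\end{proposition}

\subsection{Confidence intervals for the covariances}

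The second favorable event is
\[
\cC_t=\bigg\{|\hat\chi_{t,ij}-\Sigma_{ij}|\le\frac{B_iB_j}4\,\frac{5h_t}{\sqrt{n_{t,ij}}}\ \text{ for all reachable }(i,j)\bigg\}.
\]

\begin{proposition}\label{prop:cov}
For $t\ge t_0$, we have $\Prob(\cC_t^c)\le e^{-L_t}$.
\end{proposition}

\section{Regret analysis}\label{sec:regret}

Fix $T$ and $\varepsilon$ as in Theorem~\ref{thm:main}, and put $c=\sqrt8\,f_T$.

\subsection{Template bound}

Let $\cT$ be the random set of $t\in\{t_0,\dots,T-1\}$ such that
\[
\cG_t\cap\cC_t\text{ holds},\qquad n_{t,i}\ge h_T^2\text{ for all }i\in A_{t+1},\qquad\Delta_{A_{t+1}}\ge\varepsilon.
\]
By Propositions~\ref{prop:mean} and~\ref{prop:cov}, the expected number of failures of the first condition is at most $\sum_{t\ge3}2\delta/(t\log(t)^2)\le2\delta/\log2\le3\delta$. Playing an item increases its count, so the second condition fails at most $d\lceil h_T^2\rceil$ times. A round that fails the third costs at most $\varepsilon$, and costs nothing if $\varepsilon\le\Delta_{\min}$. Therefore
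\begin{equation}\label{eq:template}
\E[R_T]\le\Delta_{\max}\big(t_0+3\delta+d\lceil h_T^2\rceil\big)+T\varepsilon\,\ind\{\varepsilon>\Delta_{\min}\}+\E\Big[\sum_{t\in\cT}\Delta_{A_{t+1}}\Big].
\end{equation}

\subsection{Regret of \OLS}

The rest of the argument is deterministic. For $J\subseteq a$, define
\begin{equation}\label{eq:psi}
\Psi_t(a,J)=c\,\sqrt{\sum_{i\in J}\frac{\sigma_{a,i}^2}{n_{t,i}}}\;+\;c\sum_{i\in a\setminus J}\sqrt{\frac{\Sigma_{ii}}{n_{t,i}}}\;+\;K\sum_{i\in a}n_{t,i}^{-3/4}.
\end{equation}
This quantity involves no pair counts. It bounds the bonus for every choice of $J$.

\begin{proposition}\label{prop:bonus}
Let $t_0\le t<T$, assume $\cG_t\cap\cC_t$, and let $a$ be a subset of an action.
\begin{enumerate}
\item[(i)] The bonus $b_t(a)$ is well defined, and $|\langle a,\hat\mu_t-\mu\rangle|\le b_t(a)$.
\item[(ii)] If $n_{t,i}\ge h_T^2$ for all $i\in a$, then $2b_t(a)\le\Psi_t(a,J)$ for every $J\subseteq a$.
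\end{enumerate}
\end{proposition}

Taking for $J$ the items whose counts lie in an intermediate range gives the following bound.

\begin{proposition}\label{prop:count}
Suppose that $\Delta_{A_{t+1}}\le\Psi_t(A_{t+1},J)$ for all $t\in\cT$ and all $J\subseteq A_{t+1}$. Then
\[
\sum_{t\in\cT}\Delta_{A_{t+1}}\le8c^2\log(4em)\sum_{i=1}^d\kappa_i+16dK\Big(\frac{4mK}\varepsilon\Big)^{1/3}.
\]
\end{proposition}

\paragraph{Conclusion of the proof.}
Let $t\in\cT$ and $a=A_{t+1}$. Proposition~\ref{prop:bonus}(i) and the rule \eqref{eq:choice} give
\[
\langle a^*,\mu\rangle\le\langle a^*,\hat\mu_t\rangle+b_t(a^*)\le\langle a,\hat\mu_t\rangle+b_t(a)\le\langle a,\mu\rangle+2b_t(a).
\]
By Proposition~\ref{prop:bonus}(ii), the hypothesis of Proposition~\ref{prop:count} holds. Inserting its conclusion in \eqref{eq:template} proves \eqref{eq:finite}.

As $T\to\infty$, we have $f_T\sim6\log T$ and $h_T^2\sim3\log T$, so $K^{4/3}$ has order $\log(T)^{5/3}$. The choice $\varepsilon=\Delta_{\min}$ thus gives \eqref{eq:gapdep}.

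For the gap-free bound, let $W=\sum_i\max_{a\in\cA:\,i\in a}\sigma_{a,i}^2>0$, so that $\sum_i\kappa_i\le W/\varepsilon$. With $\varepsilon=8f_T\sqrt{\log(4em)W/T}$, the first two terms of \eqref{eq:finite} total at most $16f_T\sqrt{\log(4em)TW}$. The other terms do not involve $\Delta_{\min}$, and grow at most as $T^{1/6}$ up to logarithmic factors. This gives \eqref{eq:gapfree}. \qed

\subsection{Regret of \COSV}

This subsection is not needed for Theorem~\ref{thm:main}. It shows that the same propositions cover the sampling algorithm \COSV{} of \citet{zhou2024}. After the initial exploration, that algorithm draws
\[
\tilde\mu_{t,i}\sim\mathcal N\big(\hat\mu_{t,i}+(1+g_t)\,b_t(\{i\}),\ b_t(\{i\})^2\big),\qquad g_t=\big(1+2\log(2d)+2L_t\big)^{1/2},
\]
and plays an action maximizing $\langle a,\tilde\mu_t\rangle$.

All $d$ draws lie within $g_t$ standard deviations of their means, except with probability at most $2de^{-g_t^2/2}\le e^{-L_t}$. Add this condition to the definition of $\cT$, which replaces $3\delta$ by $5\delta$ in \eqref{eq:template}. For $t\in\cT$, Proposition~\ref{prop:bonus}(i) gives $0\le\tilde\mu_{t,i}-\mu_i\le2(1+g_t)b_t(\{i\})$ for all $i$. With $a=A_{t+1}$, part~(ii) applied to singletons then gives
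\[
\Delta_a\le\langle a,\tilde\mu_t-\mu\rangle\le(1+g_T)\sum_{i\in a}\Big(c\sqrt{\Sigma_{ii}/n_{t,i}}+Kn_{t,i}^{-3/4}\Big).
\]
By Cauchy--Schwarz on $J$, the hypothesis of Proposition~\ref{prop:count} holds with $(1+g_T)c$, $(1+g_T)K$ and $m\Sigma_{ii}$ in place of $c$, $K$ and $\sigma_{a,i}^2$. The proof of that proposition uses only $c,K>0$ and $\sigma_{a,i}^2\ge\Sigma_{ii}$. So \eqref{eq:finite} holds for \COSV{} with $(1+g_T)f_T$, $m\Sigma_{ii}$ and $5\delta$ in place of $f_T$, $\sigma_{a,i}^2$ and $3\delta$. Choosing $\varepsilon$ as above recovers Theorem~3 of \citet{zhou2024}, with the same improvement in $m$.

\section{Concluding remarks}

The guarantees of \OLS{} follow from one supermartingale, Hoeffding's lemma, a rank-one bound and one integral per item. The algorithm and the assumptions are unchanged. The remaining factor $\log m$ is the integral of $1/x$ between two thresholds with ratio $16m^2$. We do not know whether it is necessary for this algorithm. The lower bound of \citet{zhou2024} is a separate result, which we have not revisited.

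\appendix
\section*{Appendix}

Appendices~\ref{app:mean} and~\ref{app:cov} prove the two concentration results. Appendices~\ref{app:bonus} and~\ref{app:count} prove the two deterministic ones.

\section{Concentration of the means (Proposition~\ref{prop:mean})}\label{app:mean}

\begin{proof}
Fix $t\ge t_0$ and write $f=f_t$ and $\gamma=1/(3f)$. Let $Q_s=\|S_s\|_{Z_s^{-1}}^2$, with $Q_0=0$, and let $r_s=\sum_{i\in A_s}1/n_{s,i}$. Summing item by item and using \eqref{eq:f},
\begin{equation}\label{eq:harmonic}
\sum_{s\le t}r_s\le d(1+\log t)\le f^2/4.
\end{equation}

\emph{One step.} Put
\[
x=Z_s^{-1}S_{s-1},\qquad u=\langle x,\xi_s\rangle,\qquad q=\|\xi_s\|_{Z_s^{-1}}^2,\qquad\text{so that}\quad Q_s=\|x\|_{Z_s}^2+2u+q.
\]
Both $Z_s$ and $x$ are determined before $Y_s$ is drawn. Hence $\E_su=0$ and $\E_su^2=x^\top(V_s-V_{s-1})x\le x^\top(Z_s-Z_{s-1})x$. Expanding $\|x-Z_{s-1}^{-1}S_{s-1}\|_{Z_{s-1}}^2\ge0$ gives
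\begin{equation}\label{eq:gain}
Q_{s-1}\ge2\langle x,S_{s-1}\rangle-\|x\|_{Z_{s-1}}^2=2\|x\|_{Z_s}^2-\|x\|_{Z_{s-1}}^2\ge\|x\|_{Z_s}^2+\E_su^2.
\end{equation}
Since $Z_s\succeq\diag(V_s)+\|B\|^2I$ and $|\xi_{s,i}|\le B_i$,
\[
q\le\sum_{i\in A_s}\frac{\xi_{s,i}^2}{n_{s,i}\Sigma_{ii}+\|B\|^2},\qquad\text{so}\quad q\le1\quad\text{and}\quad\E_sq\le r_s.
\]

Suppose that $Q_{s-1}\le f^2$, and let $X=\gamma(2u+q)$. By Cauchy--Schwarz and \eqref{eq:gain}, $|u|\le\|x\|_{Z_s}\sqrt q\le f$. As $f\ge8$, we get $|X|\le1$ and $X^2\le\gamma^2(8u^2+2q^2)\le\gamma(u^2+q)$. The inequality $e^X\le1+X+X^2$, valid for $|X|\le1$, gives
\[
\E_se^X\le1+\gamma\,\E_su^2+2\gamma\,\E_sq\le\exp\big(\gamma\,\E_su^2+2\gamma r_s\big).
\]
Multiplying by $\exp(\gamma\|x\|_{Z_s}^2)$ and using \eqref{eq:gain}, we obtain
\begin{equation}\label{eq:step}
\E_se^{\gamma Q_s}\le e^{\gamma Q_{s-1}+2\gamma r_s}\qquad\text{on }\{Q_{s-1}\le f^2\}.
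\end{equation}

\emph{Stopping.} Let $\tau$ be the first $s\le t$ with $Q_s>f^2$, or $\tau=t$ if there is none. By \eqref{eq:step}, the process $\exp(\gamma Q_s-2\gamma\sum_{k\le s}r_k)$ stopped at $\tau$ is a supermartingale starting from $1$. On $\cG_t^c$ we have $Q_\tau>f^2$, so by \eqref{eq:harmonic} its final value exceeds $e^{\gamma f^2/2}=e^{f/6}$. Markov's inequality and \eqref{eq:f} give $\Prob(\cG_t^c)\le e^{-f/6}\le e^{-L_t}$.
\end{proof}

\section{Concentration of the covariances (Proposition~\ref{prop:cov})}\label{app:cov}

We use the lemma of \citet{hoeffding1963}: if $|X|\le\beta$, then $\E e^{\lambda(X-\E X)}\le e^{\lambda^2\beta^2/2}$ for all real $\lambda$.

\begin{proof}
Consider one of the averages $\hat\mu_{t,i}$ or $\hat M_{t,ij}$. It has a random number $k\in[t]$ of terms, bounded in absolute value by $\beta=B_i/2$ or $\beta=B_iB_j/4$ respectively. For a fixed $n\in[t]$, let $X_n$ be the sum of its first $\min\{n,k\}$ centered terms. Whether round $s$ contributes to $X_n$ is decided before $Y_s$ is drawn, and at most $n$ rounds contribute. Applying Hoeffding's lemma conditionally in each round gives $\E e^{\lambda X_n}\le e^{\lambda^2n\beta^2/2}$. Hence $\Prob(|X_n|>\beta h_t\sqrt{2n})\le2e^{-h_t^2}$.

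There are at most $d(d+1)$ distinct averages. Take a union bound over them and over $n$. Outside an event of probability at most $2td(d+1)e^{-h_t^2}\le e^{-2L_t}\le e^{-L_t}$, each average is within $\beta h_t\sqrt{2/k}$ of the mean of its terms. In that case, since $n_{t,ij}\le\min\{n_{t,i},n_{t,j}\}$,
\begin{align*}
|\hat\chi_{t,ij}-\Sigma_{ij}|
&\le\big|\hat M_{t,ij}-(\Sigma_{ij}+\mu_i\mu_j)\big|+|\hat\mu_{t,i}|\,|\hat\mu_{t,j}-\mu_j|+|\mu_j|\,|\hat\mu_{t,i}-\mu_i|\\
&\le\frac{B_iB_j}4\,\frac{3\sqrt2\,h_t}{\sqrt{n_{t,ij}}}.
\end{align*}
As $3\sqrt2<5$, the event $\cC_t$ holds.
\end{proof}

\section{Bounds on the bonus (Proposition~\ref{prop:bonus})}\label{app:bonus}

\begin{proof}
We omit the index $t$. Let $D=\hat V-V$. On $\cC_t$, for $i,j\in a$,
\begin{equation}\label{eq:D}
0\le D_{ij}\le\frac{B_iB_j}4\big(10h\sqrt{n_{ij}}+h^2+1\big).
\end{equation}

(i) The vector $w=N^{-1}a$ is nonnegative and supported on $a$, so \eqref{eq:D} gives $w^\top\hat Zw\ge w^\top Zw\ge0$. On $\cG_t$ it follows that
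\[
|\langle a,\hat\mu-\mu\rangle|=|\langle w,S\rangle|\le f\|w\|_Z\le b(a).
\]

(ii) For $i,j\in a$, we have $\sqrt{n_{ij}}\le(n_in_j)^{1/4}$ and $1\le h\le(n_in_j)^{1/4}$. So \eqref{eq:D} gives $D_{ij}\le3h\|B\|^2(n_in_j)^{1/4}$. Let $U=V+\diag(V)$. The entries of $\hat Z-U=D+\diag(D)+\|B\|^2I$ on $a\times a$ are then at most $7h\|B\|^2(n_in_j)^{1/4}$. This upper bound has rank one, and so
\[
\|w\|_{\hat Z}^2\le\|w\|_U^2+7h\|B\|^2\Big(\sum_{i\in a}n_i^{-3/4}\Big)^2.
\]
Since $f\le f_T$, $h\le h_T$ and $2\sqrt7<6$, we obtain
\begin{equation}\label{eq:rankone}
2b(a)\le2f_T\|w\|_U+K\sum_{i\in a}n_i^{-3/4}.
\end{equation}

Let $w_J$ be $w$ with the coordinates outside $J$ set to zero. The matrix $U$ is positive semi-definite, so $\|w\|_U\le\|w_J\|_U+\sum_{i\in a\setminus J}\|w_{\{i\}}\|_U$. Using $n_{ij}\le n_j$,
\[
\|w_J\|_U^2=\sum_{i,j\in J}\frac{n_{ij}\Sigma_{ij}}{n_in_j}+\sum_{i\in J}\frac{\Sigma_{ii}}{n_i}\le2\sum_{i\in J}\frac{\sigma_{a,i}^2}{n_i},\qquad\|w_{\{i\}}\|_U^2=\frac{2\Sigma_{ii}}{n_i}.
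\]
Substituting in \eqref{eq:rankone} gives $2b(a)\le\Psi_t(a,J)$.
\end{proof}

\section{Regret on the favorable rounds (Proposition~\ref{prop:count})}\label{app:count}

\begin{proof}
Let $\ell_i=c^2\kappa_i^2/\Sigma_{ii}$, with $\ell_i=0$ if $\Sigma_{ii}=0$, and let $v=(4mK/\varepsilon)^{4/3}$. For $x>0$, define the charge
\[
\phi_i(x)=c\sqrt{\frac{\Sigma_{ii}}x}\,\ind\{x\le\ell_i\}+\frac{c^2\kappa_i}x\,\ind\{\ell_i<x\le16m^2\ell_i\}+\frac K{x^{3/4}}\,\ind\{x\le v\}.
\]
When $\ell_i>0$, the expressions $c\sqrt{\Sigma_{ii}/x}$ and $c^2\kappa_i/x$ agree at $x=\ell_i$. So $\phi_i$ is nonincreasing in all cases, and
\begin{equation}\label{eq:integral}
\sum_{n\ge1}\phi_i(n)\le\int_0^\infty\phi_i(x)\,dx\le2c^2\kappa_i+c^2\kappa_i\log(16m^2)+4Kv^{1/4}=2c^2\kappa_i\log(4em)+4Kv^{1/4}.
\end{equation}

Fix $t\in\cT$ and write $a=A_{t+1}$, $\Delta=\Delta_a\ge\varepsilon$ and $n_i=n_{t,i}$. For $i\in a$ we have $\Sigma_{ii}\le\sigma_{a,i}^2\le\kappa_i\Delta$. Choose $J=\{i\in a:\ell_i<n_i\le16m^2\ell_i\}$ and consider the three terms of \eqref{eq:psi}.
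\begin{itemize}
\item The first term is at most $\big(\Delta\sum_{i\in J}c^2\kappa_i/n_i\big)^{1/2}\le\Delta/4+\sum_{i\in J}c^2\kappa_i/n_i$.
\item In the second term, an item with $n_i>16m^2\ell_i$ contributes zero if $\Sigma_{ii}=0$. Otherwise it contributes at most $\Sigma_{ii}/(4m\kappa_i)\le\Delta/(4m)$.
\item In the third term, an item with $n_i>v$ contributes at most $\varepsilon/(4m)\le\Delta/(4m)$.
\end{itemize}
Every remaining contribution appears in the charges. Since $|a|\le m$, we get $\Delta\le\frac34\Delta+\sum_{i\in a}\phi_i(n_i)$, that is,
\[
\Delta_{A_{t+1}}\le4\sum_{i\in A_{t+1}}\phi_i(n_{t,i}).
\]
The count of an item increases each time it is played, so each charge $\phi_i(n)$ is used at most once. Hence $\sum_{t\in\cT}\Delta_{A_{t+1}}\le4\sum_{i=1}^d\sum_{n\ge1}\phi_i(n)$, and \eqref{eq:integral} completes the proof.
\end{proof}

\end{document}
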